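\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\id{\mathbbm 1}
\def\ii{\mathrm i}
\def\eps{\varepsilon}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Learning from higher-order correlations, below the low-degree threshold: images, Gaussian clones, and the bulk of the covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The low-degree method predicts that efficient learning from the fourth cumulant of isotropic $d$-dimensional inputs takes $n\gtrsim d^2$ samples. Images, however, are not isotropic. Does the prediction still apply? We answer this question for the non-linear Gaussian process, a standard image model, where a learner who does not know the pixel basis must tell images from Gaussian inputs with the same covariance. We extend the low-degree analysis to this null hypothesis and find the same lower bound. With $d^{2-\alpha}$ samples, polynomials of degree $d^{\Omega(\alpha)}$ have vanishing correlation with the fourth cumulant at any fixed positive level of pixel noise, and the low-degree likelihood ratio is bounded once the noise exceeds a constant. We also prove that this prediction is wrong. At every fixed noise level, a polynomial-time algorithm estimates the entire cumulant and classifies with vanishing error from $d^{3/2}\log^4 d$ samples. It reads off approximate frequencies from the ranks of the principal components and then imposes conservation of frequency. The exponent $3/2$ is exact for low-degree polynomials that are handed the frequency bands for free. A covariance that is well conditioned and identical in both classes can thus speed up learning by a polynomial factor, through a mechanism that the low-degree method misses.
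\end{abstract}

\section{Introduction}

Neural networks lose much of their accuracy when each class of training images is replaced by its \emph{Gaussian clone}, the normal distribution with the same mean and covariance~\cite{refinetti}. What the clone lacks are the higher-order cumulants (HOCs). Sz\'ekely, Bardone, Gerace and Goldt~\cite{szekely} quantified the cost of learning from HOCs in the spiked cumulant model, where the clone is white noise. There the low-degree likelihood ratio (LDLR) puts the threshold for efficient algorithms at $n\asymp d^2$ samples, and they used this threshold as a benchmark for neural networks and random features.

Their last experiment concerns a more realistic task: separating the translation-invariant ``images'' of Ingrosso and Goldt~\cite{ingrosso} from their clones. No benchmark was available for this task. Its cumulant has extensive rank, and its null hypothesis has a non-trivial covariance whose eigenvectors are unknown. Ref.~\cite{szekely} closes by singling out non-isotropic null hypotheses as a key challenge. How many samples does an efficient algorithm need in the image model? And is the LDLR still the right tool to find out?

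One might expect the covariance to play no role. It is the same in both classes, it has no outlying eigenvalues, and its eigenvectors are Fourier modes, whereas the non-Gaussianity is local in pixel space. Our \textbf{main contributions} show that it changes the exponent of the sample complexity.

\begin{itemize}
\item We give a polynomial-time algorithm that recovers the fourth cumulant and classifies with vanishing error from $d^{3/2}\log^4d$ samples. It needs neither the pixel basis nor any parameter of the model, and it tolerates Gaussian noise of any constant strength (Theorem~\ref{thm:alg}).
\item We carry out the low-degree analysis for this null hypothesis and prove that low-degree polynomials need $d^{2-o(1)}$ samples (Theorem~\ref{thm:ld}). The low-degree method therefore predicts the \emph{wrong exponent} for a standard, noise-robust learning problem.
\item We show that polynomials with free access to $\lceil\sqrt d\,\rceil$ spectral bands of the true covariance have threshold exponent exactly $3/2$ (Theorem~\ref{thm:oracle}). This locates the failure in a single step, the diagonalisation of the covariance.
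\end{itemize}

\subsection{Further related work}

\paragraph{Learning from fourth cumulants} Quadratic thresholds are known for non-Gaussian and independent component analysis~\cite{dudeja,auddy,szekely} and for the detection of general fourth cumulants~\cite{tang1}. Local cumulants are much cheaper to estimate when the coordinates and their order are known~\cite{tang2}; here they are hidden. Work on the image model has concentrated on the localisation of receptive fields~\cite{ingrosso,lufkin}, and we know of no earlier sub-quadratic guarantee for it with a hidden basis. The covariance is known to accelerate SGD when a covariance spike is correlated with the cumulant spike~\cite{bardone}, or when a power-law spectrum amplifies the non-Gaussian modes~\cite{ricci}. Both mechanisms rely on directions of exceptionally large variance, which our model does not have.

\paragraph{Failures of the low-degree method} See~\cite{hopkins,wein} for the method and the associated conjecture. Lattice algorithms beat its predictions when there is almost no noise~\cite{zadik}. Formal versions of the conjecture have been refuted by planting error-correcting codes~\cite{buhai,mao,chenli}, and Jia and Vijayaraghavan~\cite{jia} exhibit moment-matching instances of robust subspace recovery that are nevertheless easy. Closest to our mechanism is the second example of Buhai et al.~\cite{buhai}, where a planted eigenvalue lies too close to a designed spectrum for polynomials to resolve it. Our example differs in its origin and its robustness. The model was introduced for other purposes, none of its parameters depends on $d$, and the failure persists under arbitrarily strong constant noise.

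\paragraph{Techniques} Conservation of frequency is the basic property of polyspectra~\cite{brillinger}. Overlaps between sample and population eigenvectors are well understood for linear transformations of independent entries with $n\asymp d$~\cite{ledoit,bun}. We need a bound at scale $d^{-1/2}$ for a non-linear model, which we prove directly. Our lower bounds start from the cumulant inequality of Schramm and Wein~\cite{schramm} and its version for testing~\cite{rush}. They use Weingarten calculus~\cite{collins,zinn}, whose cumulants are sums over connected walks as in~\cite{goulden}; see~\cite{kmw} for low-degree bounds for other orthogonally invariant problems. Cutting one long cycle into many short ones is in the spirit of hardness arguments based on graph lifts~\cite{lifts}.

\section{The data model}\label{sec:model}

\paragraph{Images and clones} Fix an odd, bounded, Lipschitz function $\psi$ and a filter $(a_j)_{j\in\Z}$ with $|a_j|\le C_0\rho^{|j|}$, where $0<\rho<1$. Given i.i.d.\ standard normal variables $(w_t)$ on the cycle $\Z_d$, let
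\begin{equation}\label{eq:g}
g_t=\psi\Big(\sum_{j\in\Z}a_jw_{t-j}\Big),\qquad t\in\Z_d .
\end{equation}
Write $K_k$ for the $k$th cumulant tensor of $g$, and let $\tilde g\sim\mathcal N(0,K_2)$. The two classes of inputs are
\begin{equation}\label{eq:model}
x=O(g+\sigma z)\quad\text{(image)},\qquad x=O(\tilde g+\sigma z)\quad\text{(clone)},
\end{equation}
where $z\sim\mathcal N(0,\id_d)$ is pixel noise of fixed strength $\sigma\ge0$. The variables $g,\tilde g,z$ are drawn afresh for each input. The Haar-distributed orthogonal matrix $O$ is drawn once and is not observed. Given $O$, both classes have covariance $\Sigma=O(K_2+\sigma^2\id)O^\top$, and images have fourth cumulant $\Theta=O^{\otimes4}K_4$.

The rotation expresses that the learner has no built-in notion of a pixel. A fully connected network trained by SGD from an isotropic initialisation performs identically for every $O$~\cite{ng}, and so do isotropic random features. Hence \eqref{eq:model} is the appropriate setting for benchmarking these methods.

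\begin{assumption}\label{ass}
Consider the process \eqref{eq:g} on $\Z$. Its fourth cumulant tensor is not identically zero, and its spectral density $S(\omega)=\sum_t\E[g_0g_t]e^{\ii\omega t}$ satisfies $-S'(\omega)\ge c_0\sin\omega$ on $[0,\pi]$ for some $c_0>0$.
\end{assumption}

The non-linear Gaussian process (NLGP) of~\cite{ingrosso,szekely}, with periodic boundary conditions, corresponds to $a_j=\sqrt{1-\rho^2}\,\rho^j\,\id_{j\ge0}$ with $\rho=e^{-1/\xi}$, and to a rescaled error function $\psi$. It satisfies Assumption~\ref{ass} for every gain and every correlation length $\xi$ (Appendix~\ref{app:basic}).

\paragraph{The tasks} The training set consists of $n$ images and $n$ clones. In \emph{estimation}, the goal is to recover $\Theta$ in the Frobenius norm $|\cdot|$; note that $|\Theta|^2\asymp d$. In \emph{classification}, we also observe a test input $x^0$. This is a hypothesis test between the law $\P$ of all $2n+1$ inputs when $x^0$ is an image and their law $\Q$ when $x^0$ is a clone.

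Throughout, $d$ is sufficiently large, and constants depend only on $\psi$, the filter and $\sigma$.

\section{How many images do we need?}

\subsection{An efficient algorithm: filtering by resonance}

By translation invariance, the cumulant of four Fourier modes vanishes unless their frequencies add up to zero modulo $2\pi$. The learner does not know the Fourier modes. But the spectral density is decreasing, so the $k$th principal component should be a mixture of modes with frequencies near $\pm\omega_k$, where $\omega_k=2\pi\lfloor k/2\rfloor/d$. We therefore group the ranks $k\in\{1,\dots,d\}$ into $M=\lceil\sqrt d\,\rceil$ \emph{bands},
\[
j(k)=\min\{\lfloor M\omega_k/\pi\rfloor,\,M-1\}.
\]
We call $(k_1,\dots,k_4)$ \emph{resonant} if $\pm j(k_1)\pm j(k_2)\pm j(k_3)\pm j(k_4)$ is within $4$ of a multiple of $2M$ for some choice of signs. Only a fraction $O(1/M)$ of all quadruples is resonant. With $n'=\lfloor n/3\rfloor$ and $\eps=d^{3/2}\log^3d/n$, the algorithm is as follows.

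\begin{enumerate}
\item From $n'$ images, compute $\hat\Sigma=\frac1{n'}\sum_\mu x^\mu x^{\mu\top}$ and its eigenvectors $\hat u_1,\dots,\hat u_d$, in decreasing order of eigenvalue.
\item From $n'$ further pairs of images $(x^\mu,\bar x^\mu)$, compute $\hat T=\frac1{2n'}\sum_\mu\re\,(x^\mu+\ii\bar x^\mu)^{\otimes4}$. This is an unbiased estimate of $\Theta$, by a variant of Good's formula~\cite{good}.
\item Write $\hat T$ in the basis $(\hat u_k)$ and set its non-resonant entries to zero.
\item View the result as a $d^2\times d^2$ matrix and replace each singular value $s$ by $\max\{s-\eps^{1/4},0\}$. This gives $\hat\Theta$.
\item Take one clone $x'$ from the training set. Declare $x^0$ an image if $\re\langle\hat\Theta,(x^0+\ii x')^{\otimes4}\rangle>|\hat\Theta|^2/2$.
\end{enumerate}

\begin{theorem}[Learning from $d^{3/2}$ samples]\label{thm:alg}
Let Assumption~\ref{ass} hold, let $\sigma\ge0$, and let $d^{3/2}\log^4d\le n\le d^2$, so that $\eps\le1/\log d$. Then
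\[
\E|\hat\Theta-\Theta|^2\le C\eps^{1/6}|\Theta|^2,
\]
and the classifier errs with probability at most $C\eps^{1/6}$ under both $\P$ and $\Q$. These bounds hold conditionally on every value of $O$.
\end{theorem}

Samples beyond $d^2$ can simply be discarded. We prove the theorem in Appendix~\ref{app:alg}. The exponent comes from balancing two requirements. An empirical eigenvector mixes population eigenvectors over a spectral window of width about $d/n$, so resolving $M$ bands takes $n\gg dM$. The resonant entries form blocks of side $d^2/M$, so the noise is small when $n\gg d^2/M$. The two meet at $M=\sqrt d$. It matters here that the window is much narrower than $\|\hat\Sigma-\Sigma\|_{\rm op}\approx\sqrt{d/n}$, which is all that a worst-case perturbation bound would give.

\subsection{The low-degree prediction: LDLR analysis}

\begin{definition}\label{def:ld}
The norm of the LDLR and the low-degree correlation are
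\[
\|L^{\le D}\|=\sup_F\frac{\E_\P F}{(\E_\Q F^2)^{1/2}},\qquad
\Corr_{\le D}=\sup_F\frac{\E\langle F,\Theta\rangle}{|\Theta|\,(\E|F|^2)^{1/2}} .
\]
The first supremum is over real polynomials of degree at most $D$ in all the inputs. The second is over tensor-valued polynomials of degree at most $D$ in the training set.
\end{definition}

The best relative mean squared error at degree $D$ is $1-\Corr_{\le D}^2$. A bounded LDLR or a vanishing correlation at super-logarithmic degree is the usual evidence that no efficient algorithm exists.

\begin{theorem}[Low-degree polynomials need $d^2$ samples]\label{thm:ld}
Let Assumption~\ref{ass} hold. There is $\sigma_0$, and for every $\sigma>0$ there is $C_1$, with the following property. If $D\ge4$ and $n\le d^2/(D\log d)^{C_1}$, then
\begin{equation}\label{eq:ldconcl}
\Corr_{\le D}^2\le d^{-1/2},\qquad\text{and}\qquad\|L^{\le D}\|\le3\quad\text{if }\sigma\ge\sigma_0 .
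\end{equation}
\end{theorem}

The usual Hermite expansion is not available, since $\Q$ is a mixture over unknown covariances. We get around this by showing that polynomials of degree $D$ cannot tell one long image from a collection of independent patches of length $O(D^2\log d)$. The covariance of the patches has huge eigenspaces, and rotating these eigenspaces hides the cumulant without changing the covariance at all. The proof is in Appendix~\ref{app:ld}.

\subsection{Recovering the exponent: LDLR analysis with spectral side information}

Let $P_0,\dots,P_{M-1}$ be the spectral projectors of the true covariance $\Sigma$ onto the $M=\lceil\sqrt d\,\rceil$ bands. A \emph{band-informed} polynomial is one whose coefficients are arbitrary measurable functions of these projectors.

\begin{theorem}[The band-informed threshold]\label{thm:oracle}
Let Assumption~\ref{ass} hold, let $\sigma>0$, and take the suprema in Definition~\ref{def:ld} over band-informed polynomials. There is $C_1$ such that \eqref{eq:ldconcl} holds whenever $D\ge4$ and $n\le d^{3/2}/D^{C_1}$. Conversely, $\|L^{\le8}\|^2\ge c\min\{d,\,n/d^{3/2}\}$ for all $n\ge3$.
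\end{theorem}

\subsection{The gap between degree and running time}

Set $n\asymp d^\theta$ and $\sigma\ge\sigma_0$. For $3/2<\theta<2$, the LDLR stays bounded up to a degree that is a power of $d$, which is normally read as a requirement of time $\exp(d^{\Omega(1)})$. Yet $\P$ and $\Q$ are strongly distinguishable in polynomial time. Both laws are rotation invariant, and adding Gaussian noise to every entry of the data only increases $\sigma$. So neither symmetry nor robustness to noise, the two customary safeguards of the method, protects it here.

For $\theta<3/2$, low-degree polynomials fail even when they are given the exact bands. Heuristically, this is more than the sample covariance can deliver, since it resolves only about $n/d\ll\sqrt d$ bands. We therefore conjecture that $3/2$ is the exponent for all polynomial-time algorithms.

\section{Concluding perspectives}

In the image model, second-order statistics cannot classify a single input, but they tell the learner where to look in the fourth cumulant. This lowers the benchmark for efficient learning from $d^2$ to at most $d^{3/2+o(1)}$. In particular, a network that needs a quadratic number of samples on this task is not optimal among efficient algorithms. The information that we use sits in the fine ordering of the bulk eigenvalues, which whitening discards and which low-degree polynomials cannot resolve. It would be interesting to know whether long runs of gradient descent can exploit it, and what the exponent is for two-dimensional images, where an eigenvalue determines only a curve of frequencies.

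\begin{thebibliography}{99}\small
\bibitem{refinetti} M.~Refinetti, A.~Ingrosso, S.~Goldt. Neural networks trained with SGD learn distributions of increasing complexity. \emph{ICML} (2023).
\bibitem{szekely} E.~Sz\'ekely, L.~Bardone, F.~Gerace, S.~Goldt. Learning from higher-order correlations, efficiently: hypothesis tests, random features, and neural networks. \emph{NeurIPS} (2024).
\bibitem{ingrosso} A.~Ingrosso, S.~Goldt. Data-driven emergence of convolutional structure in neural networks. \emph{PNAS} 119 (2022).
\bibitem{dudeja} R.~Dudeja, D.~Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52 (2024).
\bibitem{auddy} A.~Auddy, M.~Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\bibitem{tang1} R.~Tang, Y.~Han, A.~R.~Zhang. Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.
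\bibitem{tang2} R.~Tang, A.~R.~Zhang, Y.~Han, W.~B.~Wu. Bandable cumulant tensors. arXiv:2608.10161.
\bibitem{lufkin} L.~Lufkin, A.~Saxe, E.~Grant. Nonlinear dynamics of localization in neural receptive fields. arXiv:2501.17284.
\bibitem{bardone} L.~Bardone, S.~Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. \emph{ICML} (2024).
\bibitem{ricci} F.~Ricci, C.~Merger, S.~Goldt. A Fourier perspective on the learning dynamics of neural networks. arXiv:2605.16913.
\bibitem{hopkins} S.~Hopkins. \emph{Statistical inference and the sum of squares method}. PhD thesis, Cornell (2018).
\bibitem{wein} A.~S.~Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
\bibitem{zadik} I.~Zadik, M.~J.~Song, A.~S.~Wein, J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT} (2022).
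\bibitem{buhai} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain, P.~K.~Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.
\bibitem{mao} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\bibitem{chenli} X.~Chen, S.~Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
\bibitem{jia} H.~Jia, A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
\bibitem{brillinger} D.~R.~Brillinger. An introduction to polyspectra. \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{ledoit} O.~Ledoit, S.~P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. arXiv:0911.3010.
\bibitem{bun} J.~Bun, J.-P.~Bouchaud, M.~Potters. Cleaning large correlation matrices: tools from random matrix theory. arXiv:1610.08104.
\bibitem{schramm} T.~Schramm, A.~S.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50 (2022).
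\bibitem{rush} C.~Rush, F.~Skerman, A.~S.~Wein, D.~Yang. Is it easier to count communities than find them? \emph{ITCS} (2023).
\bibitem{collins} B.~Collins, P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264 (2006).
\bibitem{zinn} P.~Zinn-Justin. Jucys--Murphy elements and Weingarten matrices. arXiv:0907.2719.
\bibitem{goulden} I.~P.~Goulden, M.~Guay-Paquet, J.~Novak. Monotone Hurwitz numbers and the HCIZ integral. \emph{Ann. Math. Blaise Pascal} 21 (2014).
\bibitem{kmw} D.~Kunisky, C.~Moore, A.~S.~Wein. Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS} (2024).
\bibitem{lifts} D.~Kunisky, X.~Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. \emph{FOCS} (2024).
\bibitem{ng} A.~Y.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML} (2004).
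\bibitem{good} I.~J.~Good. A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78 (1975).
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{klt} V.~Koltchinskii, K.~Lounici, A.~B.~Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39 (2011).
\end{thebibliography}

\newpage
\appendix
\begin{center}\Huge Appendix\end{center}

\section{Mathematical details on the data model}\label{app:basic}

\paragraph{Notation} We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Tensors of order four are flattened to $d^2\times d^2$ matrices unless stated otherwise. Joint cumulants are denoted by $\kappa$ and are taken entrywise for tensors. The constants $c,C>0$ may change from line to line.

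\begin{lemma}\label{lem:cum}
The odd cumulants of $g$ vanish. For $k\ge2$,
\begin{equation}\label{eq:summable}
\sum_{t_2,\dots,t_k}|K_k(0,t_2,\dots,t_k)|\le k^{Ck},
\end{equation}
where $C$ depends only on $\psi$, $C_0$ and $\rho$.
\end{lemma}

\begin{proof}
The law of $g$ is symmetric because $\psi$ is odd. Let $r$ be the largest distance from $0$ to a point $t_i$. If $r>0$, the $k$ points split into two non-empty groups at distance at least $r/k$. Truncating the filter to $|j|<r/(2k)$ makes the groups independent, so the truncated cumulant is zero. The truncation changes each $g_t$ by at most $C\rho^{r/(2k)}$ in $L^1$. Since $\psi$ is bounded, the moment-cumulant formula gives $|K_k(0,t_2,\dots,t_k)|\le k^{Ck}\rho^{r/(2k)}$, which also holds for $r=0$. Finally, $\sum_r(2r+1)^k\rho^{r/(2k)}\le k^{Ck}$.
\end{proof}

The same truncation, at radius $d/8$, shows that the covariances and each fixed entry of $K_4$ are within $O(e^{-cd})$ of their values on $\Z$. Under Assumption~\ref{ass}, the eigenvalues of $\Sigma$ in decreasing order are therefore
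\begin{equation}\label{eq:eig}
\lambda_k=\sigma^2+S(\omega_k)+O(e^{-cd}),
\end{equation}
and the eigenvector $u_k$ is $O$ times a real Fourier mode of frequency $\pm\omega_k$. Together with \eqref{eq:summable}, we also obtain
\begin{equation}\label{eq:norms}
|\Theta|^2\asymp d,\qquad\|\Theta\|_*\le Cd,\qquad\|\Theta_{(1)}\|_{\rm op}\le C,
\end{equation}
where $\Theta_{(1)}$ is the $d\times d^3$ flattening. Indeed, the nuclear norm is at most the sum of the absolute entries of $K_4$, and the last bound is Schur's test.

Given $O$, an input of either class is a centred, $C$-Lipschitz function of a standard Gaussian vector. It therefore satisfies the Poincar\'e inequality $\Var f(x)\le C\,\E|\nabla f(x)|^2$, the bound $\|u\cdot x\|_p\le C\sqrt p\,|u|$, and $\Pr(|x|^2>Cd)\le e^{-d}$.

\begin{lemma}\label{lem:zeta}
Fix $O$, let $x,x'$ be independent inputs of which $s\in\{0,1,2\}$ are images, and let $\zeta=x+\ii x'$. Then $\E\zeta^{\otimes k}=0$ for $k=1,2,3$, and $\E\zeta^{\otimes4}=s\Theta$. Moreover, $\Var\langle T,\zeta^{\otimes k}\rangle\le C|T|^2$ for every tensor $T$ of order $k\le4$.
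\end{lemma}

\begin{proof}
Odd moments vanish by symmetry, and $\E\zeta^{\otimes2}=\Sigma-\Sigma=0$. The fourth moment thus equals the fourth cumulant, which is additive. For the variance, apply the Poincar\'e inequality $k$ times. The derivatives of orders $1,\dots,k-1$ have mean zero, and the $k$th derivative is a constant tensor of norm at most $C|T|$.
\end{proof}

\paragraph{The NLGP satisfies Assumption~\ref{ass}} Let $w$ be standard normal, and normalise $\E\psi(w)^2=1$. By Mehler's formula, $\E g_0g_t=\sum_{k\ge1}c_k^2\rho^{k|t|}$ with $c_1=\E w\psi(w)>0$. Hence
\[
S(\omega)=\sum_{k\ge1}c_k^2\,\frac{1-\rho^{2k}}{1-2\rho^k\cos\omega+\rho^{2k}} .
\]
Every term is non-increasing on $[0,\pi]$, and the first has derivative at most $-c_0\sin\omega$.

Next, $\psi(w)/w$ is strictly decreasing for $w>0$, so it crosses $1$ at a single point $w_0$. The functions $\psi(w)^2-w^2$ and $\psi(w)^2+w^2-2w_0^2$ then have opposite signs. The expectation of their product is $\E\psi(w)^4-3$, so the fourth cumulant of a pixel is negative.

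\section{Details of the analysis of the algorithm}\label{app:alg}

Throughout this section $O$ is fixed. Let $\hat P_j$ be the projector onto the span of the $\hat u_k$ with $j(k)=j$. The projector $P_j$ is defined in the same way from the $u_k$.

\subsection{The sample covariance resolves the bands}

\begin{lemma}\label{lem:bands}
Under the hypotheses of Theorem~\ref{thm:alg}, $\ \E\sum_j|\hat P_j-P_j|^2\le C\eps^{1/6}d$.
\end{lemma}

\begin{proof}
Put $\gamma=\eps^{1/6}$, so that $d^{-1/12}\le\gamma=o(1)$. Given $\hat\Sigma$, draw a pair of ranks $(k,l)$ with probability $(u_k\cdot\hat u_l)^2/d$. Both marginals are uniform, and
\[
\E\sum_j|\hat P_j-P_j|^2=2d\,\Pr\big(j(k)\ne j(l)\big).
\]
Let $\Delta=\hat\lambda_l-\lambda_k$, where $\hat\lambda_l$ is the $l$th eigenvalue of $\hat\Sigma$. Call $k$ \emph{interior} if $\omega_k\in[\gamma,\pi-\gamma]$.

\emph{Step 1: $\Delta$ is of order $d/n$.} Let $\eta_0=C_2d/n$ with $C_2\ge1$ large, so that $\eta_0\ge1/d$, and take $\eta\in[\eta_0,1]$. For fixed $k$, let $G=(\hat\Sigma-\lambda_k-\ii\eta)^{-1}$. Let $G'$ be the same resolvent with the term of one sample $x$ removed from $\hat\Sigma$. The spectral theorem, exchangeability of the samples, and the independence of $G'$ and $x$ give
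\[
\E\Big[\frac{\Delta^2}{\Delta^2+\eta^2}\,\Big|\,k\Big]
=\re\E\,u_k^\top G(\hat\Sigma-\Sigma)u_k
=\re\E\,u_k^\top(G-G')(xx^\top-\Sigma)u_k .
\]
By the Sherman--Morrison formula, the last random variable equals
\[
-\frac{(u_k^\top G'x)\,\big[(x^\top G'x)(x\cdot u_k)-\lambda_k\,x^\top G'u_k\big]}{n'+x^\top G'x}.
\]
If $|x|^2\le Cd$, then $|x^\top G'x|\le Cd/\eta\le n'/2$. The opposite event contributes $O(e^{-cd})$, because $\|G-G'\|_{\rm op}\le2/\eta$. Conditionally on $G'$, we have $\|u_k^\top G'x\|_4\le C/\eta$. Expanding in the eigenbasis of $G'$ gives $\|x^\top G'x\|_2\le C\sum_i|\lambda_i'-\lambda_k-\ii\eta|^{-1}$, where $\lambda'_i$ are the eigenvalues with $x$ removed. H\"older's inequality now yields
\[
\E\Big[\frac{\Delta^2}{\Delta^2+\eta^2}\,\Big|\,k\Big]
\le\frac C{n\eta}\,\E\sum_{i=1}^d\frac1{|\lambda_i'-\lambda_k-\ii\eta|}+\frac C{n\eta^2}.
\]
By \eqref{eq:eig} and Assumption~\ref{ass}, the interior eigenvalues have multiplicity two and spacing at least $c\gamma/d$. Hence $\sum_{k\text{ interior}}|\lambda-\lambda_k-\ii\eta|^{-1}\le Cd\log d/\gamma$ for every real $\lambda$. Averaging over $k$, we get
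\[
\E\Big[\frac{\Delta^2}{\Delta^2+\eta^2}\,;\ k\text{ interior}\Big]\le\frac{Cd\log d}{n\eta\gamma}.
\]
We integrate over $\eta$, using $\min\{|\Delta|,1\}\le2\int_0^1\Delta^2/(\Delta^2+\eta^2)\,\mathrm d\eta$ and bounding the integrand by $1$ below $\eta_0$. This gives the first of the two bounds
\begin{equation}\label{eq:delta}
\E\big[\min\{|\Delta|,1\}\,;\ k\text{ interior}\big]\le\frac{Cd\log^2d}{n\gamma},
\qquad
\E\Delta^2=\frac{\E|\hat\Sigma-\Sigma|^2}d\le\frac{Cd}n .
\end{equation}
The second follows from $\E|x|^4\le Cd^2$.

\emph{Step 2: from eigenvalues to ranks.} Let $\Phi$ be the inverse of $\sigma^2+S$ on $[2\gamma,\pi-2\gamma]$, extended by constants to all of $\R$. It is bounded, non-increasing and $C/\gamma$-Lipschitz. If $k$ is not interior, then $\Phi$ is constant within distance $c\gamma^2$ of $\lambda_k$, so $|\Phi(\hat\lambda_l)-\Phi(\lambda_k)|\le C\Delta^2/\gamma^4$. By \eqref{eq:delta},
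\[
\E|\Phi(\hat\lambda_l)-\Phi(\lambda_k)|\le\frac{Cd\log^2d}{n\gamma^4}.
\]
Among all couplings of two distributions on the line, the monotone one minimises the $L^1$ distance. So the same bound holds for $\E|\Phi(\hat\lambda_l)-\Phi(\lambda_l)|$, and twice this bound holds for $\E|\Phi(\lambda_l)-\Phi(\lambda_k)|$.

Discard the $k$ for which $\omega_k$ is within $3\gamma$ of $\{0,\pi\}$ or within $\gamma/M$ of a multiple of $\pi/M$. They form a fraction at most $C(\gamma+M/d)\le C\gamma$. Up to $O(e^{-cd})$, the value $\Phi(\lambda_l)$ is the point of $[2\gamma,\pi-2\gamma]$ nearest to $\omega_l$. For the remaining $k$, the event $j(l)\ne j(k)$ therefore forces $|\Phi(\lambda_l)-\Phi(\lambda_k)|\ge\gamma/(2M)$. By Markov's inequality,
\[
\Pr\big(j(k)\ne j(l)\big)\le C\gamma+\frac{CMd\log^2d}{n\gamma^5}\le C\gamma+\frac{C\eps}{\gamma^5}\le C\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

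Resonance depends only on the four bands. Let $\hat{\mathcal R}$ be the sum of $\hat P_{j_1}\otimes\dots\otimes\hat P_{j_4}$ over the resonant quadruples of bands, and define $\mathcal R$ in the same way from the $P_j$. Step 3 of the algorithm produces
\[
\hat{\mathcal R}\hat T=\Theta+E_1+E_2,\qquad E_1=\hat{\mathcal R}\Theta-\Theta,\qquad E_2=\hat{\mathcal R}(\hat T-\Theta).
\]

\paragraph{The bias is small in Frobenius norm} By stationarity, a Fourier entry of $K_4$ vanishes unless $\sum_i\pm\omega_{k_i}\in2\pi\Z$. Since $M\omega_k/\pi\in[j(k),j(k)+1]$, this implies resonance. Hence $\mathcal R\Theta=\Theta$.

Define isometries $\R^d\to\R^d\otimes\R^M$ by $Vx=\sum_jP_jx\otimes e_j$ and $\hat Vx=\sum_j\hat P_jx\otimes e_j$. The part of $\hat V^{\otimes4}\Theta$ with non-resonant band labels has norm $|E_1|$, and the same part of $V^{\otimes4}\Theta$ is zero. Replacing one factor at a time,
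\[
|E_1|\le|(\hat V^{\otimes4}-V^{\otimes4})\Theta|\le4\,|\hat V-V|\,\|\Theta_{(1)}\|_{\rm op}.
\]
As $|\hat V-V|^2=\sum_j|\hat P_j-P_j|^2$, Lemma~\ref{lem:bands} and \eqref{eq:norms} give $\E|E_1|^2\le C\eps^{1/6}d$.

\paragraph{The noise is small in operator norm} Condition on $\hat\Sigma$, which is independent of $\hat T$, and work in the basis $(\hat u_k)$. The resonant set is a union of boundedly many sets of the form $\{\phi(k_1,k_2)=\phi'(k_3,k_4)\}$, one for each choice of signs and offset. All level sets of $\phi$ and $\phi'$ have size at most $N=2d^2/M$. Intersections of such sets have the same form. By inclusion--exclusion, $E_2$ is a signed sum of boundedly many matrices, each of which is a direct sum of at most $d^2$ submatrices of $\hat T-\Theta$. Every such submatrix lies in a principal submatrix on an index set $I$ with $|I|\le2N$.

Write $\zeta^{\otimes2}=Y+\ii Y'$, so that $\re\zeta^{\otimes4}=YY^\top-Y'Y'^\top$. By Lemma~\ref{lem:zeta}, $\E\hat T=\Theta$ and $\|\E YY^\top\|_{\rm op}\le C$. The entries of $Y$ are sub-exponential, so $|Y_I|^2\le CN\log^2d$ except with probability $d^{-100}$. The same statements hold for $Y'$. Truncating at this level changes the mean by $O(d^{-40})$. After truncation, both the norm of $Y_IY_I^\top$ and its matrix variance are at most $CN\log^2d$. The matrix Bernstein inequality~\cite{tropp} then bounds the principal submatrix by
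\[
C\Big(\sqrt{N\log^3d/n'}+N\log^3d/n'\Big)\le C\sqrt\eps
\]
except with probability $d^{-30}$. By a union bound, $\|E_2\|_{\rm op}\le\tau:=\eps^{1/4}$ except with probability $d^{-20}$.

\paragraph{Thresholding} We use the standard argument of~\cite{klt}. Step 4 maps $T$ to the minimiser $\mathcal S(T)$ of $\frac12|X-T|^2+\tau\|X\|_*$, and $\mathcal S$ is $1$-Lipschitz in Frobenius norm. Let $X=\mathcal S(\Theta+E_2)$ and suppose that $\|E_2\|_{\rm op}\le\tau$. Comparing the objective at $X$ and at $\Theta$,
\[
\tfrac12|X-\Theta|^2\le\langle E_2,X-\Theta\rangle+\tau\|\Theta\|_*-\tau\|X\|_*\le2\tau\|\Theta\|_*\le C\tau d .
\]
Thus $|\hat\Theta-\Theta|\le|E_1|+C\sqrt{\tau d}$. The exceptional event contributes $O(d^{-6})$ to the mean squared error, since $|\hat\Theta|\le|\hat T|$ and $\E|\hat T|^4\le Cd^8$. This proves the bound for estimation.

\paragraph{Classification} Except with probability $C\eps^{1/6}$, we have $|\hat\Theta-\Theta|\le|\Theta|/5$. In that case $\langle\hat\Theta,\Theta\rangle\ge\frac34|\hat\Theta|^2$ and $|\hat\Theta|^2\ge cd$. Given $\hat\Theta$, Lemma~\ref{lem:zeta} shows that the statistic of step 5 has mean $\langle\hat\Theta,\Theta\rangle$ under $\P$, mean $0$ under $\Q$, and variance at most $C|\hat\Theta|^2$. By Chebyshev's inequality, the test then errs with probability at most $C/d$.\qed

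\section{Details of the low-degree analysis}\label{app:ld}

\subsection{Proof sketch and a general bound}

Both lower bounds reduce to a model in which the hidden rotation acts only inside frequency bands. For Theorem~\ref{thm:oracle} the reduction is immediate. For Theorem~\ref{thm:ld} it goes through patches, which are stationary on a product of two cycles. We therefore work on a general group.

Let $g$ be a stationary field on an abelian group of order $d$, with symmetric law and with cumulants that satisfy \eqref{eq:summable}. Partition the characters into $M$ bands, where $M$ is now arbitrary. We require that each band be closed under conjugation and have size $b_j\in[b/4,4b]$, where $b=d/M$. Let $\Pi_j$ be the corresponding real projectors, and suppose that the eigenvalues of $K_2$ vary by at most $\delta$ within each band. Let $h$ be Haar distributed on the group $H$ of orthogonal matrices that commute with every $\Pi_j$. For a tensor $T$ of order $k$, we abbreviate $h^{\otimes k}T$ to $hT$.

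\begin{proposition}\label{prop:general}
Consider the two tasks of Section~\ref{sec:model} with $O$ replaced by $h$. There is $\sigma_0$, and for each $\sigma>0$ there is $C_3$, both depending on the field only through the constant in \eqref{eq:summable}, with the following property. If $D\ge4$ and
\begin{equation}\label{eq:cond}
nM\Big(\frac{\delta^2}d+\frac1{d^2}\Big)+\frac Md\le D^{-C_3},
\end{equation}
then $\E\langle F,hK_4\rangle\le D^{C_3}(\E|F|^2)^{1/2}$ for every $F$ of degree at most $D$. If also $\sigma\ge\sigma_0$, then $\|L^{\le D}\|^2\le2$.
\end{proposition}

\subsection{Cumulants of band rotations}

\begin{lemma}\label{lem:haar}
Let $T_0,\dots,T_m$ be translation-invariant tensors of even orders $k_i\ge2$, whose entries in the unitary Fourier basis are at most $A_id^{1-k_i/2}$ in modulus. Let $k=\sum_ik_i$ and $A=\prod_iA_i$. If $b\ge8k^2$, then
\[
|\kappa(hT_0,\dots,hT_m)|\le k^{Ck}A\,M^{m/2}d^{1-k/4}
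\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
We use the Weingarten formula~\cite{collins} in the following form~\cite[Proposition 3 and Lemma 1]{zinn}. If $v_1,\dots,v_r$ are distinct rows of a Haar orthogonal matrix of size $N\ge2r$, then
\begin{equation}\label{eq:wg}
\E\bigotimes_{e=1}^r(v_e\otimes v_e)=\prod_{e=1}^r(N+J_{2e-1})^{-1}\,\id_N^{\otimes r},\qquad J_i=\sum_{i'<i}(i'\ i).
\end{equation}
Here transpositions act by permuting the $2r$ tensor slots, and the $J_i$ commute.

\emph{Step 1: an expansion in connected words.} Put $r=k/2$. Let $p$ be a pairing of the $k$ slots, and let $\mathbf j$ be a colouring of the slots by bands that is constant on each pair. Denote by $I_{p,\mathbf j}$ the tensor that carries $\Pi_j$ on each pair of colour $j$. The cumulant is $H$-invariant, so it is a linear combination of the $I_{p,\mathbf j}$. To read off the coefficient of $I_{p,\mathbf j}$, choose an orthonormal basis adapted to the bands and give each pair of $p$ its own basis vector from its band. The coefficient is the joint cumulant of the resulting entries of $hT_0,\dots,hT_m$.

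To compute their joint moment, order the pairs by their first slot, apply \eqref{eq:wg} to each colour, and expand the inverses in geometric series. The result is a sum over \emph{words} $w$. A word lists, for each pair in turn, a finite sequence of transpositions of its first slot with slots of earlier pairs. It is \emph{compatible} with $\mathbf j$ if it only transposes slots of equal colour. A compatible word maps $p$ to a pairing $q$ and contributes
\begin{equation}\label{eq:word}
\prod_{e\in p}\frac1{b_{\mathbf j(e)}}\ \prod_{\tau\in w}\frac{-1}{b_{\mathbf j(\tau)}}\ \big\langle I_{q,\mathbf j},\,T_0\otimes\dots\otimes T_m\big\rangle .
\end{equation}
The moment of a subfamily is given by the same formula if its slots are a union of pairs of $p$. Otherwise some row of $h$ occurs only once, and the moment vanishes.

Join two tensors whenever a pair of $p$ or a transposition of $w$ links their slots. A word is equivalent to the list of its restrictions to the connected components, and \eqref{eq:word} is multiplicative over these components. By the moment-cumulant relation, the cumulant is the sum of \eqref{eq:word} over the \emph{connected} compatible words.

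\emph{Step 2: counting flows.} Fix $p$ and a connected word $w$ of length $t$. The pairs of $q$ are the edges of a multigraph on the $v=m+1$ tensors. Let $\nu$ be its number of components and $s=r-v+\nu$ its number of independent cycles. The transpositions of $w$ connect these components, since they link every slot to its image under $w$. Therefore $\nu-1\le\min\{t,m\}$.

Orient the edges and expand each $\Pi_j$ in characters. By translation invariance, only \emph{flows} contribute: these are the assignments of characters to edges that are conserved at every vertex. If $\mathcal N(\mathbf j)$ is the number of flows with colouring $\mathbf j$, the inner product in \eqref{eq:word} is at most $A\,d^{v-r}\mathcal N(\mathbf j)$ in modulus. A flow is freely determined by its values off a spanning forest. So there are $d^s$ flows in total, and $\mathcal N(\mathbf j)\le(4b)^s$.

All degrees are even, so every edge lies on a cycle. In a uniformly random flow, each edge therefore carries a uniform character, and different components are independent. Choose $\nu-1$ transpositions of $w$ that form a spanning tree of the components. Compatibility forces each of them to join two edges of equal colour. Removing leaves of the tree one at a time gives
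\[
\sum_{\mathbf j\text{ compatible}}\mathcal N(\mathbf j)\le d^s(4/M)^{\nu-1}.
\]

\emph{Step 3: summation.} For fixed $p$, the $I_{p,\mathbf j}$ are orthogonal, with squared norms $\prod_eb_{\mathbf j(e)}$. The contribution of $(p,w)$ to the cumulant thus has squared norm at most
\[
(4/b)^{r+2t}A^2d^{2v-2r}(4bd)^s(4/M)^{\nu-1}\le C^kA^2M^md^{2-r}(4/b)^{2(t-\nu+1)},
\]
where we used $d=bM$. Here $t-\nu+1\ge\max\{t-m,0\}$. There are at most $k^k$ pairings and at most $k^{2t}$ words of length $t$. Since $\sum_tk^{2t}(4/b)^{\max\{t-m,0\}}\le3k^{2m}$ and $2m\le k$, the triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\paragraph{Reduction to power series} Stack the inputs into $Y=X+\sigma Z$, where $X^\mu$ is $hg^\mu$ or $h\tilde g^\mu$. The vector $Z$ is standard Gaussian and independent of $(h,X)$. For a formal power series $f(\theta)=\sum_\alpha f_\alpha\theta^\alpha$, define
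\[
\|f\|_D^2=\sum_{|\alpha|\le D}\alpha!\,\sigma^{-2|\alpha|}|f_\alpha|^2 .
\]
Gaussian integration by parts gives $\E\,\partial^\alpha F(Y)=\sigma^{-|\alpha|}\E[F(Y)H_\alpha(Z)]$, where the Hermite polynomials $H_\alpha$ are orthogonal with squared norm $\alpha!$. By Cauchy--Schwarz, every $F$ of degree at most $D$ satisfies
\[
|\E_\Q[f(\nabla)F]|\le\|f\|_D\,(\E_\Q|F|^2)^{1/2}.
\]
Tensor-valued $f$ and $F$ are contracted with each other. As in~\cite{schramm,rush}, we choose
\[
f_{\rm est}=\frac{\E_\Q[hK_4\,e^{\theta\cdot X}]}{\E_\Q e^{\theta\cdot X}},\qquad
f_{\rm test}=\frac{\E_\P e^{\theta\cdot X}}{\E_\Q e^{\theta\cdot X}} .
\]
Then $\E_\Q[f_{\rm est}(\nabla)F]=\E\langle F,hK_4\rangle$ and $\E_\Q[f_{\rm test}(\nabla)F]=\E_\P F$, as one sees by applying both sides to $e^{\theta\cdot Y}$ and comparing coefficients. It remains to bound the norms of these two series.

For a symmetric tensor $T$ of order $k\le D$, we have $\|\langle T,\theta^{\otimes k}\rangle\|_D^2=k!\,\sigma^{-2k}|T|^2$. Different degrees are orthogonal, and symmetrisation does not increase the norm. Hence, for any tensor $T$ of order $k$,
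\begin{equation}\label{eq:weight}
\|\langle T,\theta^{\otimes k}\rangle f\|_D\le(\sqrt D/\sigma)^k|T|\,\|f\|_D .
\end{equation}
We call $(\sqrt D/\sigma)^k|T|$ the \emph{weight} of the term $\langle T,\theta^{\otimes k}\rangle$.

\paragraph{Cumulant expansion} Let $V=\log\E_\Q[e^{\theta\cdot X}\mid h]$. It is the sum of the terms $\langle hK_k,(\theta^\mu)^{\otimes k}\rangle/k!$, over all even $k\ge2$ if input $\mu$ is an image and over $k=2$ if it is a clone. Under $\P$, it becomes $V+W$ with $W=\sum_{k\ge4}\langle hK_k,(\theta^0)^{\otimes k}\rangle/k!$. With cumulants taken over $h$, and with $m$ repeated arguments,
\[
f_{\rm est}=\sum_{m\ge0}\frac{\kappa(hK_4,V,\dots,V)}{m!},\qquad
\log f_{\rm test}=\int_0^1\sum_{m\ge0}\frac{\kappa(W,V+tW,\dots,V+tW)}{m!}\,\mathrm dt .
\]
Group the terms by the orders $(k_0,\dots,k_m)$ of their arguments, where $k_0\ge4$. Only total orders up to $D+4$ matter. Each group places $\kappa(hK_{k_0},\dots,hK_{k_m})$, with coefficients in $[0,1]$, on at most $(3n)^m$ disjoint sets of coordinates, one for each choice of the inputs $\mu_1,\dots,\mu_m$. The tensor that represents the group thus has norm at most $(3n)^{m/2}|\kappa(hK_{k_0},\dots,hK_{k_m})|$.

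We apply Lemma~\ref{lem:haar}, whose condition on $b$ follows from \eqref{eq:cond}. For $k_i\ge4$, \eqref{eq:summable} allows $A_i=k_i^{Ck_i}$. If $k_i=2$, then $m\ge1$, so the cumulant does not change when we subtract an $H$-invariant matrix $\sum_jc_j\Pi_j$ from $K_2$. We may therefore take $A_i=\delta$. Consequently, for some $B=D^C$, the group has weight at most
\[
B^{k_0}d^{1-k_0/4}\prod_{i=1}^m\Big(\sqrt{3nM}\,B^{k_i}d^{-k_i/4}\,\delta_{k_i}\Big),
\]
where $\delta_2=\delta$ and $\delta_k=1$ for $k\ge4$. Provided that $B^2\le\sqrt d/2$, the sum of one factor of the product over all even $k_i\ge2$ is at most
\[
\beta=\sqrt{3nM}\,\Big(\frac{B^2\delta}{\sqrt d}+\frac{2B^4}d\Big).
\]
For $C_3$ large, \eqref{eq:cond} ensures $B^4\beta\le1/100$ and $B^6/\sqrt d\le1/100$.

\paragraph{Estimation} Here $k_0=4$, so $\|f_{\rm est}\|_D\le B^4\sum_m\beta^m\le2B^4\le D^{C_3}$.

\paragraph{Classification} Write $\log f_{\rm test}=U+U'$, where $U=\langle\E\,hK_4,(\theta^0)^{\otimes4}\rangle/24$ is the group with $m=0$ and $k_0=4$. The other groups have total weight at most $2B^6/\sqrt d+4B^4\beta\le1/10$. By \eqref{eq:weight}, $\|f_{\rm test}\|_D\le e^{1/10}\|e^U\|_D$.

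The quartic $U$ is $H$-invariant. It is therefore a quadratic form $y^\top\Gamma y$, with $\Gamma$ symmetric, in the variables $y_j=\sigma^2|\Pi_j\theta^0|^2/\sqrt{2b_j}$. The norm $\|\cdot\|_D$ is rotation invariant, and the monomials $y^{\mathbf m}$ are orthogonal for it. In $\R^{b_j}$, the $m$th power of the Laplacian maps $|\theta|^{2m}$ to $2^mm!\prod_{0\le i<m}(b_j+2i)$. For $2|\mathbf m|\le D$, this gives
\[
\|y^{\mathbf m}\|_D^2=\mathbf m!\prod_j\prod_{0\le i<m_j}\Big(1+\frac{2i}{b_j}\Big)\in\big[\mathbf m!,\ e^{D^2/b}\,\mathbf m!\big].
\]
The lower bound and Lemma~\ref{lem:haar} with $m=0$ imply $2|\Gamma|^2\le\|U\|_D^2\le C\sigma^{-8}$, where $C$ depends on neither $\sigma$ nor $D$. For the upper bound, note that the squared norm $\sum_{\mathbf m}\mathbf m!\,|f_{\mathbf m}|^2$ on series in $y$ is also rotation invariant. Diagonalising $\Gamma$ and using $\sum_i\binom{2i}ia^{2i}=(1-4a^2)^{-1/2}$, we find for $|\Gamma|<1/2$ that
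\[
\|e^U\|_D^2\le e^{D^2/b}\det(\id-4\Gamma^2)^{-1/2}.
\]
Both factors are at most $1.1$ when $C_3$ and $\sigma_0$ are large. Hence $\|L^{\le D}\|^2\le1.21\,e^{1/5}<2$.\qed

\subsection{Proof of Theorem~\ref{thm:ld}}

We take $C_1$ large, so that $D\log d$ is at most a small power of $d$.

\paragraph{Step 1: truncating the filter} Let $R=\lceil C_4D\log d\rceil$, and let $Y'$ and $\Theta'$ be the data and the cumulant obtained by setting $a_j=0$ for $|j|>R$. Couple $Y'$ to the original data $Y$ by using the same $O$ and the same underlying Gaussian variables, with clones generated through the square root of $K_2$. Then $\|\,|Y-Y'|\,\|_4$ and $|\Theta-\Theta'|$ are at most $d^C\rho^{R/2}$.

Let $F$ have degree at most $D$ and satisfy $\E_\Q F(Y)^2=1$. Write $Y=X+\sigma Z$ as before. By Markov's inequality, some value of $X$ has $|X|\le d^C$ and $\E_ZF(X+\sigma Z)^2\le2$. The Hermite coefficients of $F(X+\sigma\,\cdot\,)$ are then bounded. There are at most $3d^3$ variables, so expanding in monomials shows that the absolute coefficients of $F$ sum to at most $d^{CD}$. Also $\|\,|Y|+|Y'|\,\|_{4D}\le d^C$. The mean value theorem and H\"older's inequality now give, under both $\P$ and $\Q$,
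\[
\|F(Y)-F(Y')\|_2\le d^{CD}\rho^{R/2}\le1/d
\]
if $C_4$ is large. The same argument applies to each entry of a tensor-valued $F$. It therefore suffices to prove, for the truncated filter, that
\begin{equation}\label{eq:goal}
\E\langle F,\Theta\rangle\le2D^{C_3}(\E|F|^2)^{1/2},\qquad\text{and}\qquad\|L^{\le D}\|\le2\ \text{ if }\sigma\ge\sigma_0 .
\end{equation}
Indeed, as $|\Theta|^2\asymp d$, the original model then has $\Corr_{\le D}^2\le CD^{2C_3}/d\le d^{-1/2}$ and $\|L^{\le D}\|\le2+3/d$.

\paragraph{Step 2: cutting the image into patches} Let $\ell=4RD$. Replace $\Z_d$ by any disjoint union of cycles, each of length at least $\ell$, with $d$ sites in total. On each cycle, run an independent copy of \eqref{eq:g} with the truncated filter, and define inputs by \eqref{eq:model} as before. We claim that $\E_\P F$, $\E_\Q|F|^2$ and $\E\langle F,\Theta\rangle$ are \emph{exactly} unchanged for all $F$ of degree at most $D$.

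Let $s^\mu=O^\top x^\mu$ denote the unrotated inputs. By Lemma~\ref{lem:zeta}, we can replace $\Theta$ by $\frac12\re\,(x+\ii\bar x)^{\otimes4}$ for two additional images. After averaging over $O$, each of the three quantities is the expectation of an orthogonally invariant polynomial of degree at most $2D$ in the $s^\mu$. By the first fundamental theorem of invariant theory, this is a polynomial of degree at most $D$ in the inner products $s^\mu\cdot s^{\mu'}$. So it suffices to compare, for $m\le D$, the joint cumulants
\[
\kappa\big(s^{\mu_1}\!\cdot s^{\mu_1'},\dots,s^{\mu_m}\!\cdot s^{\mu_m'}\big)
=\sum_{t_1,\dots,t_m}\kappa\big(s^{\mu_1}_{t_1}s^{\mu_1'}_{t_1},\dots,s^{\mu_m}_{t_m}s^{\mu_m'}_{t_m}\big).
\]
For both images and clones, sets of sites at distance greater than $2R$ are independent. A term therefore vanishes unless all $t_i$ lie on the arc of radius $2R(D-1)$ around $t_1$. On this arc, an image depends on $4R(D-1)+2R+1\le\ell$ consecutive variables $w_t$, which are distinct. Its law there is thus the same as on $\Z$, and so is the law of a clone. The sum equals $d$ times a number that does not depend on the lengths of the cycles, which proves the claim.

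\paragraph{Step 3: rotating the eigenspaces} Since $\ell(\ell+1)\le d/6$, we can write $d=N_1\ell+N_2(\ell+1)$ with both summands at least $d/3$. Use $N_1$ cycles of length $\ell_1=\ell$ and $N_2$ cycles of length $\ell_2=\ell+1$. The cycles of length $\ell_i$ together form a stationary field on $\Z_{N_i}\times\Z_{\ell_i}$, which satisfies \eqref{eq:summable}. Group its characters $(\chi,\chi')$ according to $\{\chi',\overline{\chi'}\}$. This gives at most $\ell$ bands, of size $N_i$ or $2N_i$. The cycles are independent and identically distributed, so the covariance is constant on each band and $\delta=0$. The left side of \eqref{eq:cond} is at most $9n\ell/d^2+3\ell/d$. As $\ell=O(D^2\log d)$, this is at most $D^{-C_3}$ when $C_1$ is large.

Write $O=O'(h_1\oplus h_2)$, where $O'$ is Haar distributed and $h_1,h_2$ are independent band rotations of the two parts. Condition on $O'$ and undo it. The data split into two independent instances of Proposition~\ref{prop:general}, under both $\P$ and $\Q$.

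For estimation, the cumulant is the direct sum of the cumulants of the two parts. We bound the contribution of each part conditionally on the data of the other. For classification, polynomials of degree at most $D$ lie in the tensor product of the corresponding spaces for the two parts. On this product $\E_\P$ is a product functional, so its norm is at most $\sqrt2\cdot\sqrt2$. Averaging over the conditioning with Jensen's inequality gives \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Use the $M=\lceil\sqrt d\,\rceil$ bands of the algorithm on $\Z_d$, and write $O=O'h$. The projectors $P_j=O'\Pi_jO'^\top$ depend only on $O'$. Given $O'$, a band-informed polynomial is therefore an ordinary polynomial in the model of Proposition~\ref{prop:general}. Since $S$ is Lipschitz, \eqref{eq:eig} gives $\delta\le C/M$. The left side of \eqref{eq:cond} is then at most $C(n/d^{3/2}+d^{-1/2})$, which is at most $D^{-C_3}$ for $C_1$ large. The proposition and Jensen's inequality give \eqref{eq:ldconcl}.

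For the converse, take $F=\re\langle\mathcal R\hat T,(x^0+\ii x')^{\otimes4}\rangle$, which is band-informed and has degree $8$. By Lemma~\ref{lem:zeta} and $\mathcal R\Theta=\Theta$, we have $\E_\P F=|\Theta|^2\ge cd$. There are at most $Cd^4/M$ resonant entries, and each has variance at most $C/n$ given $O$. Hence
\[
\E_\Q F^2\le C\,\E|\mathcal R\hat T|^2\le C\big(d+d^{7/2}/n\big),
\]
and the claim follows.\qed

\section{Limitations of the analysis}

The null $\Q$ is not a product measure. Our results therefore concern the low-degree method as it is applied to general testing and estimation problems, and not the formal conjecture of~\cite{hopkins}. The algorithm works for all $\sigma\ge0$, but the lower bounds need $\sigma>0$ for estimation and $\sigma\ge\sigma_0$ for classification. We prove that $3/2$ is optimal only among band-informed low-degree polynomials; its optimality among all efficient algorithms remains a conjecture. Finally, we treat one-dimensional periodic images with a decreasing spectral density, and we make no claim about the sample complexity that neural networks attain.

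\end{document}
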